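# Geometry of Trajectories: Leverage Clipping for Adaptive Differential Privacy without Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much noise Differential Privacy (DP) requires when the geometry of the data is favorable but unknown. Answering $T$ adaptively chosen $d$-dimensional mean queries, as private gradient descent does, takes about $\sqrt{dT}$ records in general. Hybrid clipping lowers this cost by treating a principal subspace and its residual separately. However, it takes the subspace from public data, and it pays for every query anew.

In this paper, we remove both restrictions. Call the concatenation of a record's $T$ query values its *trajectory*. We give an interactive mechanism that is $(\epsilon,\delta)$-DP on all inputs. If the trajectories lie within distance $w$ of some $k$-dimensional subspace, it answers every query with error $\gamma$ from

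$$n=\tilde O\Big(\frac{k^{3/2}}{\gamma^3\epsilon}+\frac{\sqrt d\,w}{\gamma\epsilon}\Big)$$

records. The subspace is unknown and may depend on the private data and on the interaction. No public sample, eigenvalue gap or distributional assumption is needed. Up to logarithms, the dimension and the number of queries enter only through the residual term, and we prove that this term is optimal among all mechanisms. For gradient families with polynomially decaying approximation error, the $\sqrt{dT}$ cost drops by a polynomial factor. With exponential decay, it becomes polylogarithmic.

## 1 Introduction

A private release must hide the contribution of each record, so its noise has to cover the set of possible contributions. In private gradient descent [2], this set is made a Euclidean ball by clipping, and the costs of $T$ iterations are combined by composition. Estimating every mean gradient to error $\gamma$ then takes $\tilde O(\sqrt{dT}/(\gamma\epsilon))$ records, which is necessary for arbitrary data [3].

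Xiao, Wan and Devadas [1] observed that practical gradients have a dominant low-dimensional component together with a residual that cannot be ignored. Their hybrid clipping gives each component its own budget, and they determined the optimal Gaussian noise for it. Two difficulties remain.

**Unknown Geometry:** The subspaces must be supplied in advance. In [1] they are computed from public data, and working from sensitive data alone is left open. Learning them privately first is expensive. With an unknown covariance, even a single mean can require dimension-dependent error [10].

**Repeated Payment:** Composition charges a record in every round, even when its new contribution can be predicted from its earlier ones. Such predictability is hard to exploit. It is a property of the private records, and it appears only as the queries arrive.

These difficulties lead to three questions.

a). **Can the private records define their own clipping rule?** One record must have little influence on how the others are clipped, over the entire interaction.

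b). **Can the noise be calibrated to the residual alone?** This should hold for adaptive queries and arbitrary data, including records that become outliers late.

c). **Can any other mechanism do better?**

### Contributions and Paper Organization

a). After a warm-up in Section 3, Section 4 introduces **leverage clipping**, which weights the records by a convex program. The influence of one record on all weights, accumulated over all queries, is bounded by a single telescoping quantity (Theorem 4.3).

b). Section 5.1 combines these weights with occasional **redraws** of the mechanism's memory. This gives our main result, Theorems 5.1 and 5.2. The Gaussian mechanism pays for the full length of a trajectory, which can be $\sqrt T$. Ours pays for the distance $w$ to the best subspace in hindsight, plus a term that involves $d$ and $T$ only through logarithms.

c). Section 5.2 shows that every mechanism needs $\Omega(\min\{k+\sqrt d\,w,\sqrt{dT}\}/(\gamma\epsilon))$ records. Our bound is therefore optimal up to logarithms whenever $\sqrt d\,w\ge k^{3/2}/\gamma^2$.

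Section 6 gives applications, Section 7 discusses related work, and Section 8 states the limitations. The main proofs are in the appendices.

## 2 Preliminaries

**Interactive Model:** A dataset has at most $n$ records $x_i$ from an arbitrary set $\mathcal X$, where $n$ is public. In round $r\le T$, an analyst who has seen the earlier answers chooses $q_r:\mathcal X\to\mathbb R^d$ with $\|q_r(x)\|\le1$. The mechanism returns an estimate of $\sum_iq_r(x_i)$. Unmarked norms are Euclidean. Error $\gamma n$ in the sum corresponds to error $\gamma$ in the mean of $n$ records.

**Definition 2.1 (Differential Privacy).** Laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(O)\le e^\epsilon Q(O)+\delta$ and $Q(O)\le e^\epsilon P(O)+\delta$ for all events $O$. A mechanism is $(\epsilon,\delta)$-DP if, for every analyst, its transcripts on datasets that differ by the addition of one record are $(\epsilon,\delta)$-indistinguishable.

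**Definition 2.2 (Trajectory Geometry).** The trajectory of record $i$ at round $r$ is $G_i=(q_1(x_i),\dots,q_r(x_i))\in\mathbb R^{dr}$. The interaction is *$(k,w)$-flat at round $r$* if all $G_i$ lie within distance $w$ of a common subspace of dimension at most $k$.

Flatness concerns only the records in the dataset and the queries actually asked. The queries may be arbitrary on the rest of $\mathcal X$.

Throughout, $0<\epsilon,\delta,\gamma\le1$, $k\ge1$ and $w\ge d^{-1/2}$. A smaller $w$ would not improve our bounds. We put $\Lambda=10\log(2ndT/\delta)$, and $\tilde O$ hides powers of $\Lambda$.

**Rényi Accounting:** Write $\mathsf D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. We use the following form of the Rényi filter [5].

**Lemma 2.3.** *Let $P,Q$ be laws of a finite sequence of messages, and let $\alpha=1+2\Lambda/\epsilon$. Let $c_l$ be a function of the first $l-1$ messages that bounds $\mathsf D_\alpha$, in both directions, between the conditional laws of message $l$. If $Q(\sum_lc_l>\epsilon/2)\le\delta/4$, then $P,Q$ are $(\epsilon,\delta)$-indistinguishable.*

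*Proof.* Stop with output "fail" just before the running sum would exceed $\epsilon/2$, and call the stopped laws $P^\circ,Q^\circ$. The $\alpha$-th power of the likelihood ratio, multiplied by $\exp(-(\alpha-1)\sum c_l)$, is a supermartingale under the law in its denominator. Hence the stopped laws have divergence at most $\epsilon/2$ in both directions, and are $(\epsilon,e^{-\Lambda})$-indistinguishable [4]. Now use $P(O)\le P^\circ(O\cup\{\text{fail}\})$, $Q(O)\le Q^\circ(O)+\delta/4$ and $e\delta/4+e^{-\Lambda}\le\delta$. ∎

**Scalar Steps:** We process each query one coordinate at a time. Each coordinate is divided by $\sqrt M$ and asked $M=n^2d^2T$ times. Its answer is $M^{-1/2}$ times the sum of the $M$ replies.

This gives $N=dTM$ steps. At step $t$, record $i$ has a value $a_{ti}$ and a *history* $u_i=(a_{1i},\dots,a_{ti})$. With $a_t=(a_{ti})_i$,

$$\|u_i\|^2\le T,\qquad \|a_t\|^2\le n/M,\qquad \sum_t\|a_t\|^2\le nT.\tag{1}$$

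At the end of a round, the histories are isometric images of the trajectories. Thus flatness at round $r$ holds for the histories at all steps up to the end of that round.

## 3 A Warm-Up: Noise Shaped by the Records

This section is informal, and no proof depends on it.

### 3.1 Persistent Random Weights

Give each record a weight from $\mathcal N(1,s^2)$, drawn once. Answer every step with the weighted sum plus independent $\mathcal N(0,s^2\tau)$ noise. For fixed queries, the transcript is Gaussian with covariance $s^2A$, where $A=\tau I+\sum_iu_iu_i^\top$. The noise thus follows the geometry of the data without that geometry ever being released.

The privacy cost of record $i$ is governed by its leverage $u_i^\top A^{-1}u_i$, as in covariance-aware mean estimation [6, 7]. The leverage is small when many other records jointly explain $u_i$.

### 3.2 Late Outliers

A record may acquire large leverage after it has contributed to many answers. This causes three problems.

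- Simply deleting the record is visible, since the analyst can repeat old queries and detect the change.
- Clipping one record raises the leverage of others, so one extra record could alter a long chain of clipping decisions.
- After many records are clipped, the old answers contain noise in directions that the remaining records barely support.

### 3.3 A Short Summary

We address the first problem by predicting each answer from the earlier answers, the second by a potential function, and the third by redrawing the stored answers. Stored answers need not be accurate. A redraw can therefore use much more noise than an answer does, and this keeps the residual term optimal.

## 4 Leverage Clipping

Fix $0<\kappa\le1$ and put $\tau=w^2/\kappa$. For weights $\omega_i\ge0$, define

$$A=\tau I+\sum_i\omega_iu_iu_i^\top,\qquad \mu=\sum_i\omega_iu_i,\qquad \ell_i=u_i^\top A^{-1}u_i.$$

**Definition 4.1 (Leverage Clipping).** The weights after step $t$ are $\omega_i=e^{-z_i}$, where $z=z(t)$ minimizes

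$$F_t(z)=\log\det(A/\tau)+\kappa\sum_i\big(z_i+z_i^2/2\big)\quad\text{over }z\ge0.$$

The *clipped mass* is $D=\sum_iz_i$.

Each step also defines a ridge regression. With the histories and weights after step $t-1$, let

$$v_t=\min_b\Big\{\tau+\tau\|b\|^2+\sum_i\omega_i(a_{ti}-b^\top u_i)^2\Big\}.\tag{2}$$

The minimizer is $\beta_t=A^{-1}\sum_i\omega_ia_{ti}u_i$, and the residuals are $e_{ti}=a_{ti}-\beta_t^\top u_i$. By (1), $\tau\le v_t\le\tau+\|a_t\|^2\le2\tau$.

Let $\bar A$ be formed from the extended histories and the same weights. Then $v_t$ is the Schur complement of $A$ in $\bar A$. Hence $\det\bar A=v_t\det A$ and

$$(p,p_0)^\top\bar A^{-1}(\tilde p,\tilde p_0)=p^\top A^{-1}\tilde p+\frac{(p_0-\beta_t^\top p)(\tilde p_0-\beta_t^\top\tilde p)}{v_t}.\tag{3}$$

These identities hold for any fixed weights.

For adjacent datasets, primes refer to the larger one, and both receive the same queries. The extra record has index $*$ and weight $\omega_*=0$ in the smaller dataset. Put $\nu_i=\omega_i'-\omega_i$.

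**Theorem 4.2 (Properties of Leverage Clipping).** *The function $F_t$ is $\kappa$-strongly convex, and the following hold at every step.*

*(a) For all $i$, $1+z_i\le\Lambda$ and $\omega_i\ell_i\le\kappa\Lambda$.*

*(b) If the histories lie within distance $w$ of a $k$-dimensional subspace, then $D\le k/\kappa$.*

*(c) For adjacent datasets, $\nu\ge0$ and*

$$|D-D'|\le\Lambda,\qquad\sum_i\nu_i/\omega_i'\le2\Lambda,\qquad\sum_i\nu_i\ell_i'\le2\kappa\Lambda^2.$$

*(d) $z(t)\ge z(t-1)$ and $\|z(t)-z(t-1)\|_1\le1$.*

*Proof.* See Appendix A. ∎

Part (c) bounds the influence of a record at one time. That is not enough for an interaction, because the influence may move to new records at every step. The next theorem bounds it over all steps at once.

**Theorem 4.3 (Stability over the Whole History).** *For adjacent datasets and any queries,*

$$\sum_t\sum_i\nu_i(t-1)\,(e'_{ti})^2\le2\Lambda^2w^2.$$

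*Proof.* See Appendix B. ∎

The theorem does not assume flatness, and the number of queries appears only through $\Lambda$.

## 5 Redrawing the Past

### 5.1 The Mechanism

Besides $w$ and $\kappa$, the mechanism takes a maximal number $J$ of *epochs*. Set

$$\sigma=\frac{100\Lambda^2w}{\epsilon},\qquad s=\sigma\sqrt{J/\tau},\qquad B=\frac1{12\kappa\Lambda}.$$

---

**Algorithm 1: Leverage Clipping with Redraws**

Start with empty histories, an empty memory vector $Y$, weights $\omega_i=1$ and epoch number $j=1$. For $t=1,\dots,N$:

1. Compute $h_i=1+u_i^\top A^{-1}(Y-\mu)$ for every record.
2. Reply $y_t=m_t+\sigma\xi_t$, where $m_t=\sum_i\omega_ih_ia_{ti}$ and $\xi_t\sim\mathcal N(0,1)$.
3. Append $a_{ti}$ to $u_i$ and $y_t$ to $Y$. Recompute the weights by Definition 4.1.
4. With probability $p_t=1/(1+e^{-2\Lambda(D/B-j)})$, end the epoch. In that case halt if $j=J$. Otherwise increase $j$ by one and redraw $Y\sim\mathcal N(\mu,s^2A)$.

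---

The algorithm takes polynomially many steps, each consisting of linear algebra and a smooth, strongly convex program in at most $n$ variables. It evaluates queries only on the dataset. We analyze it in exact arithmetic.

**Theorem 5.1 (Privacy).** *If*

$$\kappa\le\frac{\epsilon}{10^4\Lambda^4\sqrt J},\tag{4}$$

*then Algorithm 1 is $(\epsilon,\delta)$-DP, with no assumption on the data.*

*Proof.* See Appendix C. ∎

**Theorem 5.2 (Noise Calibrated to the Residual).** *There is an absolute constant $C$ such that the following hold for every dataset and every adaptive analyst. In both cases (4) is satisfied.*

*(i) Suppose that*

$$n\ge\frac{C\Lambda^5}{\epsilon}\Big(\frac{k^{3/2}}{\gamma^3}+\frac{\sqrt d\,w}{\gamma}\Big),$$

*and take $\kappa=400k/(\gamma^2n)$ and $J=\lceil13k\Lambda\rceil$. With probability at least $1-\delta$, every round at which the interaction is $(k,w)$-flat is answered with error at most $\gamma n$.*

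*(ii) Suppose that $n\ge10^4\Lambda^4k/\epsilon$, and take $\kappa=k/n$ and $J=1$. With probability at least $1-\delta$, every round at which*

$$\max_i\ G_i^\top\Big(\tau I+\sum_lG_lG_l^\top\Big)^{-1}G_i\le k/n$$

*is answered with error at most $C\Lambda^3(k+\sqrt d\,w)/\epsilon$.*

*Proof.* See Appendix D. ∎

Part (i) covers all flat interactions. Part (ii) improves the dependence on $k$ and $\gamma$ when there are no outliers.

The two noise scales play different roles. The scale $s$ grows as $\sqrt J$ to pay for the redraws. The scale $\sigma$ of the noise added to the answers does not depend on $J$, because Theorem 4.3 accounts for all epochs together.

### 5.2 Optimality of the Residual Term

**Theorem 5.3 (Lower Bound).** *Let $400\le\sqrt d\,w\le\sqrt{dT}$, $n\ge2/\epsilon$ and $\delta\le\epsilon/(dT)$. There are $T$ fixed queries with the following property. Suppose an $(\epsilon,\delta)$-DP mechanism answers all of them with error at most $R$, with probability at least $0.999$, on every dataset on which they are $(k,w)$-flat. Then, for an absolute constant $c>0$,*

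$$R\ge c\min\Big\{n,\ \frac{k+\sqrt d\,w}{\epsilon},\ \frac{\sqrt{dT}}{\epsilon}\Big\}.$$

*Proof.* See Appendix E. ∎

Taking $R=\gamma n$ with $\gamma<c$ gives the sample bound stated in the introduction. The lower bound holds even when all queries are known in advance. So when the residual term dominates, adaptivity costs at most logarithmic factors.

## 6 Applications

**Structured Gradient Families.** In private gradient descent, $q_r(x)$ is the clipped gradient of record $x$ at the current model. Let $\mathcal Q$ be the family of all queries that can arise.

Suppose that, for each $k$, there are real functions $\phi_1,\dots,\phi_k$ on the dataset with the following property. Every $q\in\mathcal Q$ has vectors $c_1,\dots,c_k\in\mathbb R^d$ such that

$$\max_i\Big\|q(x_i)-\sum_l\phi_l(x_i)c_l\Big\|\le\eta_k.$$

The mechanism is given the bounds $\eta_k$ but not the functions.

**Corollary 6.1.** *Fix $\gamma$, $\epsilon$ and $a>0$. If $\eta_k=O(k^{-a})$, then $\tilde O\big((dT)^{3/(6+4a)}\big)$ records suffice to answer $T$ adaptive queries from $\mathcal Q$ with error $\gamma n$. If $\eta_k=O(e^{-k^a})$, then $\mathrm{polylog}(dT/\delta)$ records suffice.*

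*Proof.* Concatenate the vectors $c_l$ over the rounds, separately for each $l$. The resulting $k$ vectors span a subspace within distance $\eta_k\sqrt T$ of every trajectory. Apply Theorem 5.2(i) with $w=\max\{\eta_k\sqrt T,d^{-1/2}\}$. Take $k=\lceil(dT)^{1/(3+2a)}\rceil$ in the first case and $k=\lceil\log^{1/a}(2dT)\rceil$ in the second. ∎

For example, suppose the records are images of points of $[0,1]^p$ under an unknown map, and the gradients are uniformly Lipschitz in those points. Indicators of grid cells then give $a=1/p$. Neither convexity nor any relation between successive models is needed.

**A New Subspace in Every Round.** In the setting of [1], each round has its own principal subspace. For that setting the redraw alone suffices.

**Corollary 6.2.** *Suppose that, in each round, the vectors $q_r(x_i)$ lie within distance $w$ of an unknown $k$-dimensional subspace. There is a mechanism, $(\epsilon,\delta)$-DP on all inputs, with expected error at most $\gamma n$ in each round when*

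$$n\ge\tilde O\Big(\frac{\sqrt T}{\epsilon}\Big(\frac{k}{\gamma^{3/2}}+\frac{\sqrt d\,w}{\gamma}\Big)\Big).$$

*Proof.* In each round, apply Definition 4.1 to $u_i=q_r(x_i)$ and release a sample of $\mathcal N(\mu,s^2A)$. Take $J=T$ and $\kappa=3k/(\gamma n)$, so that (4) holds. Privacy follows from the cost of redraws in Appendix C and Lemma 2.3. The expected error is at most $D+s\sqrt{\operatorname{tr}A}$. By Theorem 4.2(b), this is at most $k/\kappa+s\sqrt n+\sigma\sqrt{dT}\le\gamma n$. ∎

With the subspaces given publicly, the optimal Gaussian noise of [1] needs $\tilde O(\sqrt T(\sqrt k+\sqrt d\,w)/(\gamma\epsilon))$ records. Corollary 6.2 recovers its dimension-dependent term from the private data alone.

## 7 Related Works

**Sensitivity Geometry:** Hybrid clipping [1] and gradient embedding [22] obtain their subspaces from public data. Dimension-free mean estimation is possible with a known covariance [9]. Gaucher et al. [10] show that it can fail for an unknown covariance whose rank is much larger than the sample size. This is consistent with our requirement that $n$ exceed $k$. Private subspace estimation [11, 12] avoids the dimension under exact low rank or eigenvalue gaps.

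The closest methods are the covariance-aware estimators of [6, 7, 8]. We take from them the idea of adding data-shaped Gaussian noise after controlling leverage. Brown, Hopkins and Smith [7] also construct $l_1$-stable weights. These estimators see complete vectors, make one release, and are accurate on data with few outliers. Here the vectors arrive adaptively, earlier answers cannot be withdrawn, and many records may be clipped.

**Adaptive Queries and Composition:** Private multiplicative weights [15] has error and running time that depend on the universe. Online factorization [13] and its adaptive counterpart [14] exploit the matrix of the queries on the whole universe, which can have full rank when the interaction is flat. Individual filters [5] charge a record for the full norm of its trajectory. To our knowledge, no earlier mechanism for adaptive queries is calibrated to the residual of the private trajectories.

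**Techniques:** Definition 4.1 is a regularized form of the log-determinant program for radial isotropy [16], and is related to Lewis weights [17]. Its monotonicity follows from the lattice argument of Topkis [18]. Telescoping log-determinants are standard in online regression [19]. Theorem 4.3 applies this idea to the difference of two optimized potentials. Step 4 of Algorithm 1 is a memoryless variant of the sparse vector technique [20]. Theorem 5.3 is an application of fingerprinting [3] in its score form [21].

## 8 Conclusion and Limitations

In this paper, we showed that the private records can supply the geometry that hybrid clipping needs, across an entire adaptive interaction. Up to logarithms, the dimension and the number of queries are charged only to the part of each trajectory outside a low-dimensional subspace, and this charge is optimal.

**Limitations:** The dimension-free term is not tight. The upper bound is $k^{3/2}/\gamma^3$ and the lower bound is $k/\gamma$. The parameters $k$ and $w$ are inputs, although a wrong choice affects only accuracy. The constants and the polynomial running time are large, and the mechanism stores all trajectories. We do not treat finite precision, and we have not measured how flat practical gradient trajectories are.

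## References

[1] H. Xiao, J. Wan, S. Devadas. Geometry of sensitivity: Twice sampling and hybrid clipping in differential privacy with optimal Gaussian noise and application to deep learning. CCS 2023.

[2] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

[3] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[4] I. Mironov. Rényi differential privacy. CSF 2017.

[5] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[6] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.

[7] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.

[8] R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT 2023.

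[9] Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS 2024.

[10] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

[11] V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS 2021.

[12] E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. NeurIPS 2024.

[13] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

[14] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[15] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[16] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.

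[17] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[18] D. Topkis. Minimizing a submodular function on a lattice. Operations Research, 1978.

[19] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

[20] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. 2014.

[21] T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. 2023.

[22] D. Yu, H. Zhang, W. Chen, T.-Y. Liu. Do not let privacy overbill utility: Gradient embedding perturbation for private learning. ICLR 2021.

## Appendix A. Proof of Theorem 4.2

By the Cauchy–Binet formula, $\det(A/\tau)$ is a polynomial in the weights with nonnegative coefficients. Its logarithm is therefore convex in $z$, and $F_t$ is $\kappa$-strongly convex. Since $\partial_iF_t=-\omega_i\ell_i+\kappa(1+z_i)$, the minimizer is characterized by

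$$\omega_i\ell_i\le\kappa(1+z_i),\quad\text{with equality if }z_i>0.\tag{5}$$

We first record a comparison principle.

**Lemma A.1.** *Let $\tilde F$ be strongly convex on $\{z\ge0\}$, and suppose $\tilde F-F_t$ is nondecreasing in every coordinate. Then its minimizer $\tilde z$ satisfies $\tilde z\le z(t)$.*

*Proof.* Raising $z_l$ raises $\ell_i$, so $\partial_l\partial_iF_t\le0$ for $l\ne i$. Thus $F_t$ is submodular. With $z=z(t)$,

$$\tilde F(\tilde z)-\tilde F(\tilde z\wedge z)\ge F_t(\tilde z)-F_t(\tilde z\wedge z)\ge F_t(\tilde z\vee z)-F_t(z)\ge0.$$

By uniqueness of the minimizer, $\tilde z=\tilde z\wedge z$. ∎

**Part (a).** We have $\ell_i\le T/\tau\le\kappa dT$. If $z_i>0$, then (5) gives $\kappa\le e^{-z_i}\kappa dT$. So $z_i\le\log(dT)$, and both claims follow.

**Part (b).** Let $S=\{i:z_i>0\}$ and $\Sigma=\sum_{i\in S}\omega_iu_iu_i^\top$. The eigenvalues of $\Sigma$ after the $k$ largest sum to at most $|S|w^2$. By (5),

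$$\kappa|S|+\kappa D=\operatorname{tr}(A^{-1}\Sigma)\le\operatorname{tr}\big((\tau I+\Sigma)^{-1}\Sigma\big)\le k+|S|w^2/\tau=k+\kappa|S|.$$

**Part (c).** Freeze $z_*'$ at its optimal value. The extra record lowers every $\ell_i$, so $F_t'-F_t$ is nondecreasing in the common coordinates. Lemma A.1 gives $z_i'\le z_i$ for $i\ne *$. Hence $\nu\ge0$ and $A'\succeq A$.

For every $i\ne *$,

$$\kappa(z_i-z_i')\le\omega_i\ell_i-\omega_i'\ell_i'.$$

If $z_i>z_i'$, this follows from (5). If $z_i=z_i'$, it follows from $A'\succeq A$.

The sum $\sum_i\omega_i\ell_i=\operatorname{tr}(I-\tau A^{-1})$ is nondecreasing in $A$. Summing the last display therefore gives

$$\kappa\sum_{i\ne *}(z_i-z_i')\le\omega_*'\ell_*'\le\kappa\Lambda.$$

Since $0\le z_*'\le\Lambda$, we get $|D-D'|\le\Lambda$. Since $\nu_i/\omega_i'\le z_i-z_i'$ for $i\ne *$, we get $\sum_i\nu_i/\omega_i'\le1+\Lambda\le2\Lambda$. The last claim follows from (a).

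**Part (d).** By (3), appending a coordinate at fixed weights does not decrease any $\ell_i$. So $F_{t-1}-F_t$ is nondecreasing, and Lemma A.1 gives $z(t-1)\le z(t)$.

Let $g_t=\nabla(F_t-F_{t-1})$ at $z(t-1)$. By (3), its entries are $-\omega_ie_{ti}^2/v_t$. By (2),

$$\|g_t\|\le\frac{v_t-\tau}{v_t}\le\frac{\|a_t\|^2}{\tau}\le\kappa d\,\|a_t\|^2.\tag{6}$$

Strong convexity and the optimality conditions of the two minimizers give $\|z(t)-z(t-1)\|\le\|g_t\|/\kappa\le dn/M$. The $l_1$-norm is then at most $dn^{3/2}/M\le1$. ∎

## Appendix B. Proof of Theorem 4.3

Let $\Phi_t=\min F_t$, so that $\Phi_0=0$. At $z^0=z(t-1)$ we have $F_t(z^0)=\Phi_{t-1}+\log(v_t/\tau)$. Optimality of $z^0$ for $F_{t-1}$ and strong convexity of $F_t$ give, for all $z\ge0$,

$$F_t(z)\ge F_t(z^0)+\langle g_t,z-z^0\rangle+\tfrac\kappa2\|z-z^0\|^2\ge F_t(z^0)-\frac{\|g_t\|^2}{2\kappa}.$$

By (1) and (6), $\sum_t\|g_t\|^2/(2\kappa)\le\kappa d^2n^2T/(2M)=\kappa/2$. Telescoping up to any step $t_1$ yields

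$$\Phi_{t_1}\le\sum_{t\le t_1}\log(v_t/\tau)\le\Phi_{t_1}+\kappa/2.\tag{7}$$

The same holds for the larger dataset.

To compare the two potentials, evaluate $F'_{t_1}$ at the minimizer of $F_{t_1}$, extended by $z_*=\log(dT)$. The log-determinant grows by at most $e^{-z_*}T/\tau\le\kappa$. Hence

$$\Phi'_{t_1}-\Phi_{t_1}\le\kappa(1+z_*+z_*^2/2)\le\kappa\Lambda^2/2.$$

Together with (7), this gives $\sum_t\log(v_t'/v_t)\le\kappa\Lambda^2$.

Finally, substituting $b=\beta_t'$ in (2) shows that $v_t\le v_t'-\sum_i\nu_i(t-1)(e_{ti}')^2$. In particular $v_t'\ge v_t$, and

$$\sum_i\nu_i(t-1)(e_{ti}')^2\le v_t'-v_t\le v_t'\log(v_t'/v_t)\le2\tau\log(v_t'/v_t).$$

Summing over $t$ and using $\tau\kappa=w^2$ completes the proof. ∎

## Appendix C. Proof of Theorem 5.1

We may take the analyst to be deterministic. We start with an identity. Fix the histories and the memory $Y$, and take any weights $\omega\le\omega'$ with $\nu=\omega'-\omega$. Put $\lambda=A^{-1}(Y-\mu)$ and $\lambda'=A'^{-1}(Y-\mu')$. Since $A\lambda+\mu=A'\lambda'+\mu'$,

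$$A'(\lambda-\lambda')=\sum_l\nu_lh_lu_l,\qquad h_i-h_i'=\sum_l\nu_lh_l\,u_i^\top A'^{-1}u_l.\tag{8}$$

We apply (8) both to adjacent datasets and to the weight update in step 3.

### C.1 A Typical Run

Put $\zeta=2s\Lambda\sqrt\kappa=200\Lambda^3\kappa\sqrt J/\epsilon$. By (4), $\zeta\le1$ and $B\ge1$.

**Lemma C.1.** *Under (4), on any dataset, all of the following hold with probability at least $1-\delta/4$.*

*(a) Epoch $j$ ends only if $D>(j-\frac12)B$, and $D$ grows by at most $3B$ within an epoch.*

*(b) $\sum_tp_t\le2(J+\Lambda)$.*

*(c) At the start of every step,*

$$\max_i\sqrt{\omega_i}\,|h_i|\le4,\qquad\Big(\sum_i\omega_i(h_i-1)^2\Big)^{1/2}\le\zeta\sqrt n+4\sqrt D.$$

*(d) In every round, the terms $\sigma\xi_t$ contribute a vector of norm at most $\sigma(\sqrt d+\sqrt{2\Lambda})$ to the answer.*

*Proof.* (a) Except with probability $Ne^{-\Lambda}$, epoch $j$ never ends at a step with $D\le(j-\frac12)B$ and always ends at a step with $D\ge(j+\frac12)B$. Each step raises $D$ by at most $1\le B$. By induction, $(j-\frac32)B\le D\le(j+\frac12)B+1$ throughout epoch $j$.

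(b) Let $I_t$ indicate that an epoch ends at step $t$. Then $\exp(\sum(p_t/2-I_t))$ is a supermartingale, and $\sum I_t\le J$. So (b) fails with probability at most $e^{-\Lambda}$.

(d) Each such vector is $\mathcal N(0,\sigma^2I_d)$. By Gaussian concentration, (d) fails with probability at most $Te^{-\Lambda}$.

(c) Fix an epoch that starts after step $t_0$. Let $h_i(t_0)$ be the value at its start. For later $t$, let $h_i(t)$ be the value just after the weight update of step $t$.

By (3), appending $y_t$ at the old weights changes $h_i$ by $e_{ti}(y_t-m_t)/v_t$. The effect of the weight update is given by (8). Thus $h_i(t_1)-1=Z_i(t_1)+R_i(t_1)$, where

$$Z_i(t_1)=h_i(t_0)-1+\sum_{t_0<t\le t_1}\frac{\sigma e_{ti}\xi_t}{v_t},$$

$$R_i(t_1)=\sum_{t_0<t\le t_1}\sum_l\big(\omega_l(t-1)-\omega_l(t)\big)\,h_l(t)\;u_i(t)^\top\bar A_t^{-1}u_l(t).$$

*The random part.* The term $h_i(t_0)-1$ is zero in the first epoch, and is conditionally $\mathcal N(0,s^2\ell_i(t_0))$ after a redraw. All later increments of $Z_i$ are conditionally centered Gaussians.

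By (3) and Theorem 4.2(d), $\ell_i(t)\ge\ell_i(t-1)+e_{ti}^2/v_t$. Also $\sigma^2\le s^2\tau\le s^2v_t$. So the accumulated conditional variance of $Z_i(t)$ is at most $s^2\ell_i(t)\le s^2\kappa dT$.

For fixed $V$, the exponential martingale inequality shows that, except with probability $2e^{-\Lambda}$, we have $Z_i^2\le2V\Lambda$ as long as this variance is at most $V$. Apply it with $V=2^bs^2\kappa$ for $0\le b\le\lceil\log_2(dT)\rceil$, for all records and all of the at most $N+1$ epochs. Except with probability $4ndT(N+1)e^{-\Lambda}$, we obtain

$$\omega_i(t)Z_i(t)^2\le2\Lambda s^2\omega_i(t)\max\{2\ell_i(t),\kappa\}\le4s^2\kappa\Lambda^2=\zeta^2.$$

*The effect of clipping.* Let $H$ be the maximum of $\sqrt{\omega_i(t)}\,|h_i(t)|$ over the records and the epoch. By Theorem 4.2(d), the weights decrease, $\bar A_t\succeq A(t)$, and

$$\omega_l(t-1)-\omega_l(t)\le2\,\omega_l(t)\big(z_l(t)-z_l(t-1)\big).$$

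Also $|u_i^\top\bar A_t^{-1}u_l|\le\sqrt{\ell_i(t)\ell_l(t)}$. Theorem 4.2(a) and part (a) now give

$$\sqrt{\omega_i(t_1)}\,|R_i(t_1)|\le2\kappa\Lambda H\cdot3B=H/2.$$

Hence $H\le1+\zeta+H/2$, so $H\le4$.

For the second claim, note that for $t\le t_1$,

$$\sum_i\omega_i(t_1)\big(u_i^\top\bar A_t^{-1}u_l\big)^2\le u_l^\top\bar A_t^{-1}u_l\le\ell_l(t).$$

By the triangle inequality and $3B=1/(4\kappa\Lambda)$,

$$\Big(\sum_i\omega_i(t_1)R_i(t_1)^2\Big)^{1/2}\le2H\sqrt{\kappa\Lambda}\,\min\{D,3B\}\le8\sqrt{\kappa\Lambda}\sqrt{3BD}=4\sqrt D.$$

The $Z_i$ contribute at most $\zeta\sqrt n$, which proves (c).

The failure probabilities sum to at most $11(ndT)^4e^{-\Lambda}\le\delta/4$. ∎

### C.2 Privacy Accounting

We prove privacy even when all replies, epoch decisions and redraws are published. A prefix of this transcript determines the queries, the memory and the epoch number, so these agree on the two datasets.

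We apply Lemma 2.3 with $Q$ the law for the larger dataset, and bound the total cost on the event of Lemma C.1 for that dataset. Note that $\alpha\le3\Lambda/\epsilon$. We also use the divided-difference bound

$$\frac{f(\alpha)-\alpha f(1)+(\alpha-1)f(0)}{\alpha-1}\le\frac\alpha2\max_{[0,\alpha]}f''.\tag{9}$$

**Replies.** By (8) and the formula for $\beta_t'$,

$$m_t'-m_t=\sum_i\nu_ih_ia_{ti}+\beta_t'^\top A'(\lambda'-\lambda)=\sum_i\nu_ih_ie_{ti}'.$$

Let $K$ have entries $\sqrt{\nu_i\nu_l}\,u_i^\top A'^{-1}u_l$. It is positive semidefinite, with trace at most $2\kappa\Lambda^2\le1/2$. By (8), the matrix $I-K$ maps $(\sqrt{\nu_i}h_i)_i$ to $(\sqrt{\nu_i}h_i')_i$. Therefore

$$\sum_i\nu_ih_i^2\le4\sum_i\nu_i(h_i')^2\le64\sum_i\nu_i/\omega_i'\le128\Lambda.$$

Cauchy–Schwarz and Theorem 4.3 give $\sum_t(m_t'-m_t)^2\le256\Lambda^3w^2$. Reply $t$ costs $\alpha(m_t'-m_t)^2/(2\sigma^2)$, so all replies together cost less than $0.04\,\epsilon$.

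**Redraws.** For Gaussians with covariances $\Sigma_0,\Sigma_1$ and mean difference $\Delta$, put $\Sigma_x=\Sigma_0+x(\Sigma_1-\Sigma_0)$. If $\Sigma_\alpha\succ0$, direct integration shows that their divergence is $\frac\alpha2\Delta^\top\Sigma_\alpha^{-1}\Delta$ plus the left side of (9) for $f(x)=-\frac12\log\det\Sigma_x$.

Change coordinates so that $s^2A'$ becomes $I$. By Theorem 4.2(c), $s^2A$ becomes $I-W$, where $W\succeq0$ and $\operatorname{tr}W\le2\kappa\Lambda^2\le1/(2\alpha)$. In either order of the two laws, $\Sigma_x\succeq I/2$ on $[0,\alpha]$. Hence $f''\le2(\operatorname{tr}W)^2$. In these coordinates, also

$$s^2\|\Delta\|^2\le\Big(\sum_i\nu_i\Big)\Big(\sum_i\nu_i\ell_i'\Big)\le4\kappa\Lambda^3.$$

So one redraw costs at most $\alpha(4\kappa^2\Lambda^4+4\kappa\Lambda^3/s^2)$. By (4) and $s^2=10^4\Lambda^4J\kappa/\epsilon^2$, any $J$ redraws together cost less than $0.01\,\epsilon$.

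**Epoch decisions.** By Theorem 4.2(c), the two log-odds differ by at most $\rho=2\Lambda^2/B=24\kappa\Lambda^3$, and $\alpha\rho\le1$ by (4).

For log-odds $b_1,b_0$, the divergence is the left side of (9) with $f(x)=\log(1+e^{b_0+x(b_1-b_0)})$. On $[0,\alpha]$, the exponent stays within $\alpha\rho\le1$ of the log-odds of $p_t'$. Hence $f''\le e\rho^2p_t'$, and the decision costs at most $2\alpha\rho^2p_t'$. By Lemma C.1(b) and (4), all decisions together cost at most $8\alpha\rho^2J\Lambda<0.01\,\epsilon$.

The total is below $\epsilon/2$, and Lemma 2.3 completes the proof. ∎

## Appendix D. Proof of Theorem 5.2

We work on the event of Lemma C.1. Fix a round, and let $z$ and $D$ be the values at its end.

Consider one coordinate of the query, with value $b_i$ on record $i$. Apart from the Gaussian noise, its error is the average over $M$ steps of

$$\sum_i(\omega_i-1)b_i+\sum_i\omega_i(h_i-1)b_i.$$

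The first sum is at most $\sum_iz_i|b_i|$ in absolute value. The second is at most $(\zeta\sqrt n+4\sqrt D)\|b\|$. Take the Euclidean norm over the coordinates and use $\|q_r(x_i)\|\le1$. The error of the round is then at most

$$D+4\sqrt{nD}+\zeta n+\sigma\big(\sqrt d+\sqrt{2\Lambda}\big).\tag{10}$$

**Part (i).** By Theorem 4.2(b), $D\le k/\kappa=\gamma^2n/400$ at all steps up to the end of the round. Halting would require $D>(J-\frac12)B\ge k/\kappa$, so it does not occur. The first two terms of (10) sum to at most $\gamma n/3$.

For large $C$, the assumption on $n$ gives $\kappa\le\gamma\epsilon/(10^4\Lambda^4\sqrt J)$. This implies (4) and $\zeta\le\gamma/3$. The assumption also makes the last term of (10) at most $\gamma n/3$.

**Part (ii).** Condition (4) is immediate. By (3), leverages at unit weights are nondecreasing in time. So $z=0$ satisfies (5) at all steps up to the end of the round. Hence $D=0$ and the mechanism does not halt. The claim follows from (10), since $\zeta n=200\Lambda^3k/\epsilon$. ∎

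## Appendix E. Proof of Theorem 5.3

Let $p=dT$ and $\mathcal X=[-1,1]^p$. Let $q_r(x)$ be the $r$-th block of $d$ coordinates of $x$, divided by $\sqrt d$.

Let $f(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, and let $\psi=-f'/f$, applied coordinate-wise to vectors. Under $f$, we have $\mathbb E\psi=0$ and $\mathbb E\psi^2=4\pi^2$.

Fix $\eta\in(0,1]$, put $g=\lceil1/\epsilon\rceil$, and take an integer $b$ with

$$1\le b\le\min\{n/g,\ \eta\sqrt p/400\}.$$

Draw $\theta,\chi_1,\dots,\chi_b\in\mathbb R^p$ with independent coordinates of density $f$. The dataset contains $g$ copies of each $x_i=\theta+\eta\chi_i$. Let $\bar x$ be their mean. Let $\hat x$ be the concatenated answers, multiplied by $\sqrt d/(gb)$ and projected onto $[-1,1]^p$.

**Claim.** $\mathbb E\|\hat x-\bar x\|^2>p/(4\pi)^2$.

Suppose not, and put $Z_i=\langle\hat x-\theta,\psi(\chi_i)\rangle$. The joint density of $\theta,x_1,\dots,x_b$ is continuously differentiable and compactly supported. Integration by parts in $\theta$ gives

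$$p=-\mathbb E\langle\hat x-\theta,\psi(\theta)\rangle+\eta^{-1}\sum_i\mathbb EZ_i.$$

The vector $\bar x-\theta$ is centered and independent of $\theta$. So the first expectation equals $\mathbb E\langle\hat x-\bar x,\psi(\theta)\rangle$, which is at most $p/2$ in absolute value by Cauchy–Schwarz. Hence $\sum_i\mathbb EZ_i\ge\eta p/2$.

Define $Z_i'$ in the same way, but run the mechanism without the copies of $x_i$. Its output is then independent of $\chi_i$. Every coordinate of $\hat x-\theta$ has absolute value at most $3/2$, so

$$\mathbb E(Z_i')^2\le9\pi^2p,\qquad\mathbb EZ_i^2\le9\pi^2p^2.$$

Group privacy for $g$ records gives $\Pr(Z_i>y)\le e^2\Pr(Z_i'>y)+15/p$. Integrate this over $0\le y\le p^{3/2}$, and use Chebyshev's inequality for larger $y$. We obtain

$$\mathbb EZ_i\le(3\pi e^2+15+9\pi^2)\sqrt p\le175\sqrt p.$$

Thus $b\ge\eta\sqrt p/350$, a contradiction. This proves the claim.

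If the dataset is always $(k,w)$-flat, the accuracy assumption gives

$$\mathbb E\|\hat x-\bar x\|^2\le p\big((R/(gb))^2+0.004\big).$$

By the claim, $R\ge gb/21$. We use two choices of parameters.

- Take $\eta=w/\sqrt T$ and $b=\lfloor\min\{n/g,\sqrt d\,w/400\}\rfloor$. Every trajectory is within distance $w$ of the line through $\theta$.
- Take $\eta=1$ and $b=\lfloor\min\{n/g,k,\sqrt{dT}/400\}\rfloor$. The trajectories span at most $k$ dimensions.

In both cases $b\ge1$ and the dataset is $(k,w)$-flat. The larger of the two resulting bounds proves the theorem. ∎
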